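# HOW MANY ACTIONS DOES A QUANTUM HEAVY-TAILED BANDIT NEED? A TIGHT REGRET TRADE-OFF ON THE EUCLIDEAN BALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $d$-dimensional linear bandits in which actions are chosen classically, rewards are accessed through quantum oracles, and $\mathbb E|Y_a|^{1+\alpha}\le1$ for a known $\alpha\in(0,1]$. The best known regret for compact action sets, $\widetilde O(d^{1/2+2\alpha/(1+\alpha)}T^{(1-\alpha)/(1+\alpha)})$, comes from reconstructing the rewards from $\widetilde O(d)$ representative actions. We determine the cost of using so few. On the Euclidean ball, for large $d$ and $T$ above a polynomial in $d$, we find the minimax regret of policies that play at most $m$ distinct actions. The result is tight up to logarithmic factors for every $\alpha$ and every $m\ge d\,\mathrm{polylog}(dT)$. With $\widetilde O(d)$ actions, the known bound cannot be improved for any $\alpha$. For $\alpha<1/2$, more actions give a polynomial improvement, down to a dimension factor of $d^{7\alpha/(2(1+\alpha))}$ for $\alpha\ge1/6$ and $\sqrt d$ for $\alpha\le1/6$. For $1/6\le\alpha<1/2$, the optimal rate requires $\widetilde\Theta(d^2)$ distinct actions.

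## 1 INTRODUCTION

Quantum mean estimation pays off when many queries go to the same distribution. Quantum linear-bandit algorithms therefore estimate a few actions accurately and extrapolate to the rest (Wan et al., 2023; Wu et al., 2023; Liu et al., 2026a). For heavy-tailed rewards, Anonymous (2027) uses $O(d)$ actions per phase and obtains the dimension factor $d^{1/2+2\alpha/(1+\alpha)}$ on compact sets. The accompanying lower bound is smaller by $\sqrt d$. It is proved on a union of $d$ segments, and Remark C.2 there points to convex bodies as the missing case. Liu et al. (2026b) close the gap at $\alpha=1$, and Wu et al. (2026) record it as open for $\alpha<1$.

We ask whether a small set of actions is enough under heavy tails. Truncation introduces a bias that varies from action to action, and repeated queries to one action do not average it away. Spreading queries over many actions might help, but it appears to give up the quantum speedup.

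We resolve this trade-off on the unit ball. For $m\ge d$, define

$$\kappa_m:=\sqrt d\,\max\Big\{1,\ d^{\frac{2\alpha}{1+\alpha}}\,\min\{m/d,\,d\}^{-\frac{(1-2\alpha)_+}{2(1+\alpha)}}\Big\}.\tag{1}$$

The following summary assumes that $d$ is large and that $T$ exceeds a polynomial in $d$.

- **A lower bound for every action budget.** Every policy that plays at most $m$ distinct actions has worst-case regret $\widetilde\Omega(\kappa_mT^{(1-\alpha)/(1+\alpha)})$, even with unlimited quantum memory.
- **A matching algorithm.** The same rate is attained with $\widetilde O(m)$ action switches, carrying one qubit across each switch. The algorithm adds up weak phases from many actions. It removes truncation bias by searching for a place where the smoothed bias is flat.
- **The minimax regret on the ball.** Taking $m=\infty$ gives the unrestricted rate for every $\alpha$. It has three regimes, shown in Table 1.

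Table 1: The factor multiplying $T^{(1-\alpha)/(1+\alpha)}$ in the regret on the ball, and the number of actions needed for the unrestricted rate. The last three columns are tight up to logarithmic factors.

| Range | Prior upper bound | With $\widetilde O(d)$ actions | Unrestricted | Actions needed |
|---|---|---|---|---|
| $\frac12\le\alpha\le1$ | $d^{\frac12+\frac{2\alpha}{1+\alpha}}$ | $d^{\frac12+\frac{2\alpha}{1+\alpha}}$ | $d^{\frac12+\frac{2\alpha}{1+\alpha}}$ | $d$ |
| $\frac16\le\alpha<\frac12$ | $d^{\frac12+\frac{2\alpha}{1+\alpha}}$ | $d^{\frac12+\frac{2\alpha}{1+\alpha}}$ | $d^{\frac{7\alpha}{2(1+\alpha)}}$ | $d^2$ |
| $0<\alpha\le\frac16$ | $d^{\frac12+\frac{2\alpha}{1+\alpha}}$ | $d^{\frac12+\frac{2\alpha}{1+\alpha}}$ | $\sqrt d$ | $d^{\frac{1+2\alpha}{1-2\alpha}}$ |

Appendix A discusses related work and the origins of our tools. Appendices B and C contain the proofs.

## 2 PROBLEM SETTING

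### 2.1 Heavy-tailed linear bandits

The action set is the Euclidean unit ball $\mathbb B\subset\mathbb R^d$, with norm $|\cdot|$. Action $a$ has a finitely supported reward $Y_a$ satisfying

$$\mu(a):=\mathbb EY_a=\langle\theta,a\rangle,\qquad \mathbb E|Y_a|^{1+\alpha}\le1,$$

where $\theta\in\mathbb B$ is unknown. The reward law may otherwise depend on $a$ in any measurable way. We write $a^*$ for an optimal action, $\Delta(a)=\mu(a^*)-\mu(a)$, and $\mathsf{Reg}_T=\mathbb E\sum_{t\le T}\Delta(a_t)$.

### 2.2 Quantum reward-oracle model

We use the model of Anonymous (2027). An instance specifies unitaries with

$$\mathcal O_a|0\rangle|0\rangle=\sum_y\sqrt{\Pr(Y_a=y)}\,|y\rangle|\psi_{a,y}\rangle,$$

where the $|\psi_{a,y}\rangle$ are arbitrary unit vectors. In round $t$, the policy chooses $a_t$ classically and applies $\mathcal O_{a_t}$ or its inverse. Between rounds it may keep quantum memory and perform any operations or measurements. An *$m$-action policy* never selects more than $m$ distinct actions in a run. It may choose them adaptively.

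Put $s=(1+\alpha)/(2\alpha)$, so that $1/\alpha=2s-1$ and $1-1/s=(1-\alpha)/(1+\alpha)$. Define

$$D(\lambda)=d^{1+s/2}\lambda^{3/4-s/2},\qquad D_m=\min_{1\le\lambda\le\min\{m/d,\,d\}}D(\lambda).$$

Then $\kappa_m^s=\max\{d^{s/2},D_m\}$. Let $L=\log(dT)$. Tildes hide constants and powers of $L$ that depend only on $\alpha$. For a random variable or vector, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$.

## 3 MINIMAX LOWER BOUND

**Theorem 3.1 (Lower bound with $m$ actions).** *There are a universal $d_0$ and constants $C_\alpha$ such that, for all $\alpha\in(0,1]$, $d\ge d_0$, $m\ge d$ and $T\ge1$, every $m$-action policy on $\mathbb B$ has an instance with*

$$\mathsf{Reg}_T\ge L^{-C_\alpha}\min\Big\{T,\ \kappa_mT^{\frac{1-\alpha}{1+\alpha}}\Big\}.$$

**Proof sketch.** We write the mean of each action as a telescoping sum of noisy approximations. Each finer correction is carried by a rarer event, whose amplitude has a random phase. Because of this phase, $M$ queries respond to a change in the event's probability at rate only $O(M^2)$.

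We measure what the policy learns by integration by parts in $\theta$. At each scale, the quadratic bound controls the actions that are queried rarely. For the other actions we give away the noisy approximation, which is worth one classical observation. There are few such actions, both because rounds are limited and because of the budget $m$. Balancing the two contributions gives $D_m$. A separate hybrid argument gives $d^{s/2}$. □

**Remark 3.2 (Small supports).** Algorithm 3 of Anonymous (2027) plays $O(d\log T)$ actions. By Theorem 3.1, its guarantee for compact action sets is optimal up to logarithmic factors, for every $\alpha$, among all policies that play $\widetilde O(d)$ actions.

## 4 ALGORITHM AND MATCHING REGRET BOUND

Each phase estimates $\theta$ on an ellipsoid of nearly optimal actions. At level $j$, rewards are truncated so that the bias is at most $\eta_j=2^j\rho$, where $\rho$ is the base accuracy. Larger $j$ means cheaper queries.

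A *site* $\omega=(v,\sigma)$ specifies a Gaussian distribution in the coordinates of the ellipsoid. The routine $\mathrm{Probe}(j,\omega,z)$ estimates the slope, in direction $z$, of the level-$j$ truncated mean smoothed by that Gaussian. Appendix C defines the routine and all parameters. Let $\psi$ denote clipping to $[-1,1]$.

---

**Algorithm 1** Estimation on an ellipsoid

**Input:** an ellipsoid, an accuracy $\epsilon$, and $\lambda\in[1,d]$.

1. Set $J=\max\{1,\lceil\log_4\lambda\rceil\}$ and $\omega^{(0)}=(0,1)$.
2. For $j=1,\dots,J$, put $n=n_j$ and $v_0=0$. For $t=0,\dots,n-1$:
   - Set $\omega_t=(v_t,\sqrt{2-t/n})$ and draw $z_t\sim N(0,I_d)$.
   - Compute $y_t=\mathrm{Probe}(j,\omega_t,z_t)-\mathrm{Probe}(j-1,\omega^{(j-1)},z_t)$.
   - Draw a sign $\varsigma_t$ with mean $\psi(y_t/\Gamma)$, and set $v_{t+1}=v_t+\varsigma_tz_t/\sqrt n$.

   Choose $\omega^{(j)}$ uniformly from $\omega_0,\dots,\omega_{n-1}$.
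3. Call $\mathrm{Probe}(J,\omega^{(J)},z)$ for $100d$ fresh Gaussian vectors $z$, and return the least-squares slope.

---

**Theorem 4.1 (Matching upper bound).** *Let $d,T\ge2$ and $m\ge d$. Set $\lambda=1$ if $\alpha\ge1/2$, and $\lambda=\min\{m/d,d\}$ otherwise. There is a policy on $\mathbb B$ that switches actions $\widetilde O(d\lambda)$ times and satisfies*

$$\mathsf{Reg}_T=\widetilde O\Big(\kappa_mT^{\frac{1-\alpha}{1+\alpha}}+d\lambda\Big).$$

**Corollary 4.2 (Tight trade-off).** *For a suitable $C'_\alpha$, let $d\ge d_0$, $T\ge\max\{d^5,d^{1+s/2}\}$ and $m\ge dL^{C'_\alpha}$. The minimax regret of $m$-action policies on $\mathbb B$ is $\widetilde\Theta(\kappa_mT^{(1-\alpha)/(1+\alpha)})$. The same holds for policies with at most $m$ switches.*

*Proof.* Since $T\ge\kappa_m^s$, the minimum in Theorem 3.1 equals its second term. Apply Theorem 4.1 with budget $m/L^{C'_\alpha}$, which changes $\kappa_m$ by a polylogarithmic factor. If $\alpha\ge1/2$, its additive term is $d\le\kappa_m$. Otherwise that term is at most $d^2\le\sqrt d\,T^{1/3}\le\kappa_mT^{1-1/s}$. □

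## 5 CONCLUSION

On the ball, reconstruction from $\widetilde O(d)$ actions loses a polynomial factor precisely when $\alpha<1/2$, and (1) gives the value of each additional action. Our lower bound also applies to the worst case over compact sets. Our upper bound uses the geometry of the ball, and we do not claim it for other sets. The hard instances use the model's freedom to vary reward laws and auxiliary states across actions.

## A RELATED WORK

**Heavy-tailed linear bandits.** With classical samples, Tajdini et al. (2025) prove a lower bound $\Omega(d^{2\alpha/(1+\alpha)}T^{1/(1+\alpha)})$, including on the ball, and an upper bound with dimension factor $d^{1/2+\alpha/(1+\alpha)}$. Truncated means form a misspecified linear model. The $\sqrt d$ amplification of bias in such models is analyzed by Lattimore et al. (2020).

**Quantum lower bounds.** The closest result is the $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ bound of Liu et al. (2026b) for bounded rewards. They also integrate by parts and exploit the classical choice of actions. Their information bound charges each query linearly, whereas we need a quadratic charge for rarely queried actions. Our score identity is of the kind used in van Trees inequalities and score attacks (Cai et al., 2023). Rare-event rotations appear in Anonymous (2027), and the hybrid method is due to Bennett et al. (1997).

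**Algorithmic tools.** Cornelissen et al. (2022) combine shell decompositions, amplitude amplification and phase oracles for a single distribution. Summing phases from several sources is standard in distributed sensing (Proctor et al., 2018), and our readout follows Kitaev (1995). We isolate the linear Hermite component by Pisier's method for bounding the $K$-convexity constant (Pisier, 1989). The walk draws on Gaussian zeroth-order optimization (Nesterov & Spokoiny, 2017) and on the use of backward heat flow in stochastic control (Lehec, 2013).

## B PROOFS FOR THE LOWER BOUND

### B.1 Sensitivity to a rare event

For $z\in\mathbb C$, let $U(z)=\exp(z|1\rangle\langle0|-\bar z|0\rangle\langle1|)$. Measuring $U(z)|0\rangle$ gives $1$ with probability $\sin^2|z|$.

**Lemma B.1.** *A protocol makes a random number $N\le M$ of calls to $U(z)^{\pm1}$, each chosen classically, and outputs $h\in[-1,1]$. Its other operations do not depend on $z$. Let $z=e^{i\phi}\arcsin\sqrt p$, where $p\in(0,1/2]$ and $\phi$ is uniform and fixed throughout the run. Then*

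$$|\partial_p\mathbb Eh|\le\min\{2/\sqrt p,\ 8M\}\;\mathbb EN.$$

*Proof.* Let $F(z)=\mathbb E_zh$. Write the protocol as $M$ slots separated by channels independent of $z$. Slot $k$ performs the $k$th call if there is one, and is otherwise the identity.

By Duhamel's formula, the first two derivatives of $U^{\pm1}$ along any unit direction in $\mathbb C$ have norm at most $1$. So for $i\le2$, the $i$th derivative of slot $k$ increases trace norm by a factor of at most $2^i$. It vanishes on the classical branch $N<k$.

Apply the product rule. The earliest differentiated slot acts on the true state, and channels do not increase trace norm. Hence, along any unit direction,

$$|F'|\le2\sum_k\Pr\nolimits_z(N\ge k)=2\,\mathbb E_zN,\qquad |F''|\le4\sum_{k,l\le M}\Pr\nolimits_z(N\ge\min\{k,l\})\le8M\,\mathbb E_zN.$$

In polar coordinates $z=re^{i\phi}$, we have $\partial_\phi^2F=r^2F_{\perp\perp}-r\,\partial_rF$, where $F_{\perp\perp}$ is the second derivative along the tangent line. The left side averages to zero over $\phi$. Thus $|\partial_r\mathbb Eh|\le\min\{2,8Mr\}\,\mathbb EN$. Finally, $dp/dr=\sin2r\ge r\ge\sqrt p$ for $r\le\pi/4$. □

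### B.2 The term $D_m$

Take $d_0$ large and set

$$\epsilon=L^{-C}\min\{1,(D_m/T)^{1/s}\},\qquad\delta=\epsilon/\sqrt d,$$

where $C=C(\alpha)$ is chosen at the end. In particular, $\epsilon\le1/(64L^2)$. Suppose that an $m$-action policy has regret at most $\epsilon T/1000$ on every instance. We derive a contradiction.

**Step 1: the oracles.** Let $J=\lceil\log_4d\rceil$, so that $J+2\le L$. For $0\le j\le J+1$, put

$$\eta_j=2^{1-j}\epsilon,\qquad B_j=(32L^2\eta_j)^{-1/\alpha}\ge1.$$

Fix a smooth $\chi:\mathbb R\to[1/2,8]$ with $|\chi'|\le1$ and $\chi(t)=t$ on $[1,7]$. Given numbers $f_0,\dots,f_{J+1}$, with $f_{-1}=0$, define

$$p_j=\frac{\eta_j}{B_j}\,\chi\Big(4+\frac{f_j-f_{j-1}}{\eta_j}\Big)\le\frac12.$$

Given also phases $\phi_j$, the oracle applies $U(e^{i\phi_j}\arcsin\sqrt{p_j})$ to an auxiliary qubit $b_j$, for each $j$. A fixed unitary then writes $Y=\sum_j(B_jb_j-4\eta_j)$ into the reward register.

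We have $\mathbb E(B_jb_j)^{1+\alpha}\le8\eta_jB_j^\alpha=1/(4L^2)$. Minkowski's inequality gives

$$(\mathbb E|Y|^{1+\alpha})^{1/(1+\alpha)}\le\frac{J+2}{2L}+16\epsilon\le1.$$

If $|f_j-f_{j-1}|\le3\eta_j$ for all $j$, the mean telescopes to $\mathbb EY=f_{J+1}$.

**Step 2: the random instance.** Partition $\mathbb B$ into finitely many small measurable cells, and name each cell by a point $x$ in it. Draw the following independently:

- $\theta\sim N(0,\delta^2I_d)$;
- uniform phases $\phi_j(x)$ for $j\le J+1$;
- Laplace variables $\xi_j(x)$ with density proportional to $e^{-3L|\xi|/\eta_j}$, for $j\le J$.

Set $\xi_{J+1}=0$. In the *true instance*, an action $a$ in cell $x$ uses the phases $\phi_j(x)$, and its value $f_j$ is $\langle\theta,a\rangle$ plus $\xi_j(x)$ clipped to $[-\eta_j,\eta_j]$. By Step 1, this is a valid instance whenever $|\theta|\le2\epsilon$.

In the *idealized run*, the same action uses

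$$f_j(x)=\langle\theta,x\rangle+\xi_j(x).$$

Let $\tau$ be the policy's classical record. The laws of $(\theta,\tau)$ in the two runs are within $4/d$ in total variation, for three reasons:

- Chebyshev's inequality gives $\Pr(|\theta|>2\epsilon)\le2/d$.
- A newly selected cell has noise independent of the past. So a cell with clipped noise is ever selected with probability at most $TLe^{-3L}\le1/d$.
- Replacing $a$ by $x$ changes each oracle by at most $1/(dT)$ in operator norm, if the cells are small enough.

Let $\bar a=T^{-1}\sum_ta_t$ and $e=\theta-\epsilon\bar a$. Since $|\theta-|\theta|\bar a|^2\le2|\theta|\Delta(\bar a)$,

$$|e|^2\le4|\theta|\Delta(\bar a)+2(|\theta|-\epsilon)^2.$$

Also $\mathbb E(|\theta|-\epsilon)^2\le2\epsilon^2/d$ and $\mathbb E|e|^4=O(\epsilon^4)$. Couple the two runs, use the regret assumption where they agree and $|\theta|\le2\epsilon$, and use Cauchy–Schwarz elsewhere. In the idealized run this gives

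$$\mathbb E|e|^2\le0.008\,\epsilon^2+O(\epsilon^2/\sqrt d)\le\epsilon^2/100.\tag{2}$$

From now on we consider only the idealized run. Let $N_x$ count the selections of cell $x$.

**Step 3: a test field.** Put $w=\delta\sqrt{2\log(200T)}$. Let $\Pi$ be the Euclidean projection onto the symmetric convex set

$$P_\tau=\{v:\ |\langle x,v\rangle|\le w\text{ for every cell with }N_x\ge1\}.$$

For an independent $g\sim N(0,\delta^2I_d)$, define $V(\theta,\tau)=\mathbb E_g\Pi(g+e)$. This is smooth in $\theta$. Because $\Pi$ is odd and $1$-Lipschitz,

$$|V|\le|e|,\qquad|\langle x,V\rangle|\le w\quad\text{whenever }N_x\ge1.\tag{3}$$

A union bound gives $\Pr(g\notin P_\tau)\le0.01$. By Cauchy–Schwarz, $\mathbb E[|g|^2\mathbf 1\{g\in P_\tau\}]\ge0.8\,d\delta^2$. Gaussian integration by parts and $\langle g,\Pi g\rangle\ge0$ now give

$$\operatorname{div}_\theta V=\delta^{-2}\,\mathbb E_g\langle g,\Pi(g+e)\rangle\ge0.8\,d-\sqrt d\,|e|/\delta.$$

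By (2), $\mathbb E\operatorname{div}_\theta V\ge0.7\,d$.

**Step 4: the score identity.** Let $\Psi(\theta,f)$ be the expectation of $V(\theta,\tau)$ when the oracles use an arbitrary array $f=(f_j(x))$, averaged over the phases. Let $q$ be the joint density of $\theta$ and $(f_j(x))_{j\le J}$. Then

$$\nabla_\theta\log q=-\theta/\delta^2+\sum_{j\le J}\sum_xS_j(x)\,x,\qquad S_j(x)=\frac{3L}{\eta_j}\operatorname{sign}\xi_j(x).$$

Substitute $f_{J+1}(x)=\langle\theta,x\rangle$ into $\Psi$ and integrate $\operatorname{div}_\theta(q\Psi)$. The integral is zero, so

$$\mathbb E\operatorname{div}_\theta V=\frac{\mathbb E\langle\theta,V\rangle}{\delta^2}-\sum_{j\le J}\sum_x\mathbb E[S_j(x)\langle x,V\rangle]-\sum_x\mathbb E\,\partial_{f_{J+1}(x)}\langle x,\Psi\rangle.\tag{4}$$

The first term is at most $d/10$, by (2) and (3).

Records with $N_x=0$ have probabilities that do not depend on the oracle of cell $x$. They contribute zero to the terms indexed by $x$. We may therefore replace $\langle x,V\rangle$ by $\langle x,V\rangle\mathbf 1\{N_x\ge1\}$, which is bounded by $w$.

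For the last sum, note that $p_{J+1}\ge\eta_{J+1}/(2B_{J+1})$ and $|\partial p_{J+1}/\partial f_{J+1}|\le1/B_{J+1}$. The first bound in Lemma B.1, summed using $\sum_xN_x=T$, bounds its absolute value by

$$3wT/\sqrt{\eta_{J+1}B_{J+1}}.\tag{5}$$

**Step 5: the middle sum.** Fix $j\le J$ and put $K_j=d^24^{-j}/(4L^4)$. Set $M_j=0$ if $m\le K_j$, and $M_j=\lfloor T/K_j\rfloor$ otherwise. Say that a cell *opens* when it is selected for the $(M_j+1)$th time, just before that query is applied. In either case, at most $K_j$ cells open. This is the only place where the action budget is used.

Consider any $h\in[-1,1]$ determined by $\theta$, the noise of cells other than $x$, and the record stopped when $x$ opens. If $x$ never opens, this is the full record. Integration by parts gives

$$\mathbb E[S_j(x)h]=\mathbb E\,\partial_{f_j(x)}\mathbb E[h\mid\theta,f].$$

The variable $f_j(x)$ affects only $p_j(x)$ and $p_{j+1}(x)$, each with derivative at most $1/B_j$ in absolute value. Apply the second bound in Lemma B.1 to each of these two qubits, conditioning on all other phases. This gives

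$$|\mathbb E[S_j(x)h]|\le16M_j\,\mathbb EN_x/B_j.\tag{6}$$

Take $h=w^{-1}\langle x,V\rangle\mathbf 1\{1\le N_x\le M_j\}$ and sum over $x$. Cells that never open contribute at most $16wTM_j/B_j$ to (4).

List the opened cells in order as $x_1,x_2,\dots$, treating absent terms as zero. Let $\mathcal F_i$ be generated by $\theta$, the record up to the $i$th opening, and $\xi_j(x_1),\dots,\xi_j(x_{i-1})$. Put $\beta_i=\mathbb E[S_j(x_i)\mid\mathcal F_i]$.

The vectors $(S_j(x_i)-\beta_i)x_i$ are martingale differences. Their sum has $\|\cdot\|_2$-norm at most $3L\sqrt{K_j}/\eta_j\le d/(L\epsilon)$. By (2) and (3), its expected inner product with $V$ is at most $d/(10L)$ in absolute value.

It remains to bound the drift terms $\beta_i$. For each $x$, apply (6) with $h=\operatorname{sign}\beta_i$ on the event $x_i=x$, and $h=0$ if $x$ never opens. Summing over $x$ gives $\mathbb E\sum_i|\beta_i|\le16TM_j/B_j$. By (3), the drift contributes at most $16wTM_j/B_j$.

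**Step 6: conclusion.** Sum over the at most $L$ levels and insert the bounds into (4):

$$\frac d2\le32wT\sum_{j\le J}\frac{M_j}{B_j}+\frac{3wT}{\sqrt{\eta_{J+1}B_{J+1}}}.\tag{7}$$

We have $w=\widetilde O(\delta)$, $1/B_j=\widetilde O(\eta_j^{2s-1})$ and $\eta_{J+1}\le\delta$. So the last term is $\widetilde O(T\delta^s)=d\cdot\widetilde O(T\epsilon^s/D(1))$. With $\lambda_j=d4^{-j}$, the $j$th term of the sum is

$$\widetilde O\big((T\epsilon^s)^2d^{-5/2}4^{j(3/2-s)}\big)=d\cdot\widetilde O\big((T\epsilon^s/D(\lambda_j))^2\big).$$

It vanishes unless $m>K_j$. In that case $1/4\le\lambda_j\le\min\{d,4L^4m/d\}$, and hence $D(\lambda_j)=\widetilde\Omega(D_m)$.

The hidden factors do not depend on $C$, and $T\epsilon^s\le L^{-Cs}D_m$. A large enough $C$ therefore contradicts (7). Some instance has regret above $\epsilon T/1000$.

### B.3 The term $d^{s/2}$

Let $\eta=(32T)^{-1/s}$ and $\delta=\min\{d^{-1/2},\eta/\sqrt{2\log(64T)}\}$. Draw $\theta$ uniformly from $\{\pm\delta\}^d$.

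For an action with mean $\mu$, put $b=\eta^{-1/\alpha}$ if $|\mu|\le\eta$, and $b=1$ otherwise. Its reward is $b\operatorname{sign}\mu$ with probability $|\mu|/b$, and zero otherwise. The $(1+\alpha)$-moment is $|\mu|b^\alpha\le1$. Take the oracle to be the corresponding plane rotation, so that

$$\|\mathcal O_a-I\|\le2\eta^s+2\cdot\mathbf 1\{|\mu(a)|>\eta\}.$$

Let $\mathbb E_0$ refer to the run in which every oracle is $I$. There the actions are independent of $\theta$. Compare the hybrids that use $I$ in the first $t$ rounds and the true oracles afterwards. Conditioning on the classical action in the one round where consecutive hybrids differ bounds the total variation between the two runs by

$$\sum_t\mathbb E_0\|\mathcal O_{a_t}-I\|\le T\big(2\eta^s+4e^{-\eta^2/(2\delta^2)}\big)\le1/8,$$

where we used Hoeffding's inequality.

By Chebyshev's inequality, $\Pr_0(\langle\theta,\bar a\rangle\ge|\theta|/2)\le4/d\le1/8$. In the true run this event has probability at most $1/4$. The average regret is thus at least $3T\delta\sqrt d/8=\widetilde\Omega(\min\{T,\sqrt d\,T^{1-1/s}\})$.

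Taking the larger of the bounds in B.2 and B.3 proves Theorem 3.1. □

## C PROOFS FOR THE UPPER BOUND

### C.1 Averaging across actions coherently

Suppose that a unitary $W$, applied to $|0\rangle$, sets a flag qubit with probability $p$. We use two known results, numbered as in their full versions.

- **Amplification** (Gilyén et al., 2019b, Theorem 30). If $\gamma\ge1$ and $\gamma^2p\le1/4$, then $O(\gamma\log(\gamma/\zeta))$ calls to $W^{\pm1}$ set a flag with probability within $\zeta$ of $\gamma^2p$.
- **Conversion to a phase** (Gilyén et al., 2019a, Theorem 14). With $O(\log(1/\zeta))$ calls to $W^{\pm1}$, one can apply $\operatorname{diag}(1,e^{\pm ip})$ to a qubit and restore the workspace, up to error $\zeta$.

In both circuits, controls can be placed on reflections conjugated by $W$. No controlled reward oracle is needed (see also Liu et al., 2026a).

For $\eta\in(0,1]$, let $\mu_\eta(a)=\mathbb E[Y_a\mathbf 1\{|Y_a|\le\eta^{-1/\alpha}\}]$. The moment condition gives $|\mu_\eta(a)-\mu(a)|\le\eta$.

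**Lemma C.1.** *Given actions $a_1,\dots,a_N$, signs $\varsigma_i$, and an accuracy $r\in[\eta/N,\eta]$, one can estimate $S=N^{-1}\sum_i\varsigma_i\mu_\eta(a_i)$ within $r$ with probability $1-\zeta$. Up to factors polylogarithmic in $N/(r\zeta)$, this takes $N$ switches and $N+\eta^{-s}\sqrt{N\eta/r}$ rounds.*

*Proof.* First suppose that one query sets a flag with probability $p\le\bar p\le1$, where $\bar p$ is known. To apply the phase $e^{\pm iup}$, put $k=\lceil4u\bar p\rceil$ and $\gamma=\sqrt{u/k}$. Multiply the flag amplitude by $\gamma$, using an extra rotation if $\gamma<1$. Convert it to a phase and repeat $k$ times. Up to logarithms, the cost is

$$k(1+\gamma)=O(1+\sqrt u+u\sqrt{\bar p}).\tag{8}$$

Split $[0,\eta^{-1/\alpha}]$ into its intersections with $[0,1]$ and with $(b/2,b]$ for $b=2,4,\dots$. Assign $b=1$ to the first piece. For each piece $I$ and each sign, one query and a rotation set a flag with probability

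$$p=\mathbb E[|Y_a|\mathbf 1\{\pm Y_a\in I\}]/b\le\min\{1,2b^{-1-\alpha}\}.$$

The signed sum of the quantities $bp$ is $\mu_\eta(a)$.

For $0<t\le1/r$, use (8) with $u=tb/N$. Since $b\le2\eta^{1-2s}$ and $\eta\le Nr$,

$$\sqrt u+u\sqrt{\bar p}=O\Big(\eta^{-s}\sqrt{\tfrac{\eta}{Nr}}+\eta^{-s}\tfrac{\eta}{Nr}\Big)=O\Big(\eta^{-s}\sqrt{\tfrac{\eta}{Nr}}\Big).$$

One pass through the actions therefore prepares $(|0\rangle+e^{itS}|1\rangle)/\sqrt2$ at the stated cost.

Initially $|S|\le1$. Suppose that $|S-\widehat S|\le c$ for some $c>r$, and take $t=1/c$. Logarithmically many passes estimate $\sin(t(S-\widehat S))$ within $1/4$. Since $\cos1>1/2$, this halves $c$. Repeat until $c\le r$, choosing the circuit errors and failure probabilities to sum to at most $\zeta$. □

### C.2 Probing a smoothed slope

Fix $\epsilon\le8$ with $\log(1/\epsilon)=O(L)$. Let $a_0+A\mathbb B\subseteq\mathbb B$ be an ellipsoid, where $A$ is symmetric and invertible and $|A\theta|\le\epsilon$. With $J$ as in Algorithm 1 and a large universal $C_0$, set

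$$n_j=8100J^34^j,\quad R=C_0\sqrt{d+n_J},\quad\Gamma=\frac{\epsilon}{768R},\quad\rho=\frac{\Gamma}{90J^{3/2}},\quad\eta_j=2^j\rho.$$

Since $4^J\le4d$, we have $\rho=\widetilde\Theta(\epsilon/\sqrt d)$ and $\eta_J\le1$.

Identify $g\in\mathbb R^d$ with the point $a_0+Ag/R$. Its mean is an affine function $\ell(g)$ with slope $\vartheta=A\theta/R$, and $|\vartheta|\le768\Gamma$. Define $f_j(g)=\mu_{\eta_j}(a_0+Ag/R)$ for $|g|\le R$, and $f_j(g)=\ell(g)$ otherwise. Then $r_j=f_j-\ell$ satisfies $|r_j|\le\eta_j$ everywhere.

For a site $\omega=(v,\sigma)$ with $\sigma\in[1,\sqrt2]$, define the slope of the smoothed bias by

$$G_j(\omega)=\sigma^{-1}\mathbb E[g\,r_j(v+\sigma g)],\qquad g\sim N(0,I_d).$$

Bessel's inequality gives $|G_j(\omega)|\le\eta_j$.

We first analyze an idealized execution. In it, a call to Lemma C.1 returns the exact average of $f_j$ whenever the call fails or involves a point with $|g|>R$. Lemma C.4 returns to the actual execution, which aborts rather than play such a point.

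We use Mehler's formula. If $F=\sum_nF_n$ is the orthogonal decomposition into Hermite components, then for $|t|\le1$,

$$\mathbb E_gF(tz+\sqrt{1-t^2}\,g)=\sum_nt^nF_n(z).\tag{9}$$

**Lemma C.2.** *There is a routine $\mathrm{Probe}(j,\omega,z)$ whose output $y$ satisfies, for $z\sim N(0,I_d)$,*

$$\|y-\langle\vartheta+G_j(\omega),z\rangle\|_2\le\rho.$$

*It uses $\widetilde O(4^j)$ switches and $\widetilde O(4^j+\rho^{-s}4^{j(3/4-s/2)})$ rounds. Each queried point has the form $v+\sigma g'$, with $g'$ standard Gaussian.*

*Proof.* Put $k=2J+6$. Bernstein's inequality gives $|P'(0)|\le2k\max_{[-1/2,1/2]}|P|$ for polynomials of degree at most $k$. By duality, there is a signed measure $\nu$ on $[-1/2,1/2]$ with $\|\nu\|\le2k$ and $\int P\,d\nu=P'(0)$ for all such $P$.

Let $F(g)=f_j(v+\sigma g)$. Draw $t\sim|\nu|/\|\nu\|$, let $\varsigma$ be the sign of $\nu$ at $t$, and draw a standard Gaussian $g$. Set

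$$X=\frac{\varsigma\|\nu\|}{2\sigma}\Big[F(tz+\sqrt{1-t^2}\,g)-F(-tz+\sqrt{1-t^2}\,g)\Big].$$

By (9), $\mathbb E[X\mid z]=\sigma^{-1}\sum_{n\text{ odd}}F_n(z)\int t^n\,d\nu$. The term $n=1$ is $\langle\vartheta+G_j(\omega),z\rangle$, and the terms $1<n\le k$ vanish. The remaining terms come only from $r_j$. Their sum has norm at most $2k2^{-k}\eta_j\le\rho/3$.

Also $\|X\|_2\le k(2\eta_j+768\Gamma)$. Average $N=\lceil9k^2(2\eta_j+768\Gamma)^2/\rho^2\rceil=\widetilde O(4^j)$ copies of $X$, independent given $z$. The sampling error is at most $\rho/3$.

This average is $\|\nu\|/\sigma$ times a signed average of $2N$ values of $f_j$. Estimate the latter by Lemma C.1 with accuracy $\rho/(6k)$. This adds error at most $\rho/3$ and costs $\widetilde O(4^j+\eta_j^{-s}2^{3j/2})$ rounds, as claimed. □

### C.3 Finding a site with flat bias

**Lemma C.3.** *In the idealized execution, $\Pr(|G_J(\omega^{(J)})|>\Gamma)\le0.01$.*

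*Proof.* Fix $j\ge1$ and condition on $\omega^{(j-1)}$. Write $n=n_j$, $\sigma_t=\sqrt{2-t/n}$ and $G'=G_{j-1}(\omega^{(j-1)})$. Define

$$\Phi_t(v)=\mathbb E_gr_j(v+\sigma_tg),\qquad X_t=\langle G_j(\omega_t),z_t\rangle.$$

Apply (9) to $g\mapsto r_j(v_t+\sigma_tg)$ with parameter $1/(\sigma_t\sqrt n)$. It expands $\Phi_{t+1}(v_t+z_t/\sqrt n)$ as a function of $z_t$. The even part has mean $\Phi_t(v_t)$. The odd part is $X_t/\sqrt n$ plus a remainder of norm at most $\eta_jn^{-3/2}$. Multiplying $z_t$ by $\varsigma_t$ affects only the odd part, so

$$\mathbb E[\Phi_{t+1}(v_{t+1})-\Phi_t(v_t)]\ge n^{-1/2}\,\mathbb E[\psi(y_t/\Gamma)X_t]-\eta_jn^{-3/2}.$$

Since $|\Phi_t|\le\eta_j$, telescoping gives

$$\frac1n\sum_t\mathbb E[\psi(y_t/\Gamma)X_t]\le\frac{3\eta_j}{\sqrt n}=\frac{3\rho^2}{\Gamma}.\tag{10}$$

The true slope $\vartheta$ cancels in $y_t$. By Lemma C.2, $y_t=X_t+E_t$ with $\|E_t\|_2\le|G'|+2\rho$.

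Let $H(x)=x^2-(|x|-1)_+^2$. For all real $x$ and $e$,

$$2x\,\psi(x+e)\ge H(x)-e^2.\tag{11}$$

If $|x+e|\le1$, this follows from $2x(x+e)\ge x^2-e^2$. Otherwise we may assume $x+e>1$, by symmetry. If $x\ge0$, then $H(x)\le2x$. If $x<0$, then $e>1+|x|$, so $e^2\ge2|x|+H(x)$. This proves (11).

Apply (11) to $X_t/\Gamma$ and $E_t/\Gamma$, and use (10). For a standard normal scalar $Z$,

$$\Gamma^2\,\mathbb EH\big(|G_j(\omega^{(j)})|Z/\Gamma\big)\le(|G'|+2\rho)^2+6\rho^2\le(|G'|+4\rho)^2.\tag{12}$$

The function $u\mapsto\mathbb EH(uZ)$ is increasing for $u\ge0$. Since $H(x)\ge x^2-x^4/16$, it is at least $u^2/(1+1/J)$ when $u^2\le1/J$. Put $W_j=\min\{|G_j(\omega^{(j)})|,\Gamma/\sqrt J\}$. Then

$$\mathbb E[W_j^2\mid\omega^{(j-1)}]\le(1+1/J)(W_{j-1}+4\rho)^2.$$

This is trivial if $W_{j-1}=\Gamma/\sqrt J$, and otherwise follows from (12).

Starting from $W_0\le\rho$, we obtain $\|W_J\|_2\le\sqrt e\,(4J+1)\rho\le9J\rho=\Gamma/(10\sqrt J)$. Markov's inequality for $W_J^2$ completes the proof. □

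**Lemma C.4.** *Playing only actions in $a_0+A\mathbb B$, one can find $\theta'$ with $|A(\theta'-\theta)|\le\epsilon/128$ with probability $1-T^{-2}$. This takes $\widetilde O(d\lambda)$ switches and*

$$\widetilde O\big(d\lambda+(d^{s/2}+D(\lambda))\,\epsilon^{-s}\big)$$

*rounds.*

*Proof.* The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ (Davidson & Szarek, 2001).

In Step 3 of Algorithm 1, the smallest singular value is thus at least $5\sqrt d$ with probability $0.99$. By Lemma C.2, the vector of probe errors has norm at most $100\rho\sqrt d$ with probability $0.99$. Least squares then recovers $\vartheta+G_J(\omega^{(J)})$ within $20\rho\le\Gamma$. By Lemma C.3, the idealized output is within $2\Gamma$ of $\vartheta$ with probability $0.97$.

Whatever the signs, $|v_t|$ is at most the operator norm of the matrix with columns $z_0,\dots,z_{n_j-1}$. The number of queried points is polynomial in $d$. So for large $C_0$, all of them have norm at most $R$ with probability $0.99$. Choose the failure probabilities in Lemma C.1 to sum to $0.01$. The actual and idealized executions then agree with probability $0.98$.

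Repeat $O(\log T)$ times. Select an output within $4\Gamma$ of more than half of the outputs, or any output if none qualifies. With probability $1-T^{-2}$, a majority are within $2\Gamma$ of $\vartheta$, and then the selected $\widehat\vartheta$ is within $6\Gamma$. Put $\theta'=RA^{-1}\widehat\vartheta$. Its error is at most $6\Gamma R=\epsilon/128$.

There are $\widetilde O(4^j)$ probes at each level $j<J$, and $\widetilde O(d)$ at level $J$. Since $\lambda\le d$, they use $\widetilde O(d\lambda)$ switches. The number of rounds is

$$\widetilde O\Big(d\lambda+\rho^{-s}\Big[\sum_{j\le J}4^{j(7/4-s/2)}+d\lambda^{3/4-s/2}\Big]\Big).$$

The bracket is $\widetilde O(1+d\lambda^{3/4-s/2})$, and $\rho^{-s}=\widetilde O(d^{s/2}\epsilon^{-s})$. □

### C.4 Proof of Theorem 4.1

We maintain an estimate $\widehat\theta$ and an accuracy $\epsilon$ such that

$$|\langle\widehat\theta-\theta,a-a^*\rangle|\le(\Delta(a)+\epsilon)/4\qquad\text{for all }a\in\mathbb B.\tag{13}$$

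This holds initially with $\widehat\theta=0$ and $\epsilon=8$.

Let $\mathcal V=\{a\in\mathbb B:\langle\widehat\theta,a\rangle\ge|\widehat\theta|-\epsilon\}$. By (13),

$$-\tfrac54\Delta(a)-\tfrac\epsilon4\le\langle\widehat\theta,a-a^*\rangle\le-\tfrac34\Delta(a)+\tfrac\epsilon4.$$

The maximum of the middle expression therefore lies in $[0,\epsilon/4]$. It follows that

$$\{a:\Delta(a)\le\epsilon/4\}\subseteq\mathcal V\subseteq\{a:\Delta(a)\le2\epsilon\}.\tag{14}$$

The set $\mathcal V$ is a cap $\{a\in\mathbb B:\langle u,a\rangle\ge1-h\}$, for a unit vector $u$ and some $h\in(0,2]$. Put $a_0=(1-h/2)u$. Let $A$ have eigenvalue $h/4$ along $u$ and $\sqrt h/2$ on $u^\perp$. Then

$$a_0+A\mathbb B\subseteq\mathcal V\subseteq a_0+4A\mathbb B.$$

For the first inclusion, a point of the ellipsoid has $u$-coordinate in $[1-3h/4,1-h/4]$, and squared norm at most $(1-h/4)^2+h/4\le1$. For the second, a point of the cap is within $h/2$ of $a_0$ along $u$, and within $\sqrt{2h}$ on $u^\perp$.

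By (14), $|A\theta|\le\epsilon$, so Lemma C.4 applies. On success, $\langle\theta'-\theta,\cdot\rangle$ varies by at most $\epsilon/16$ over $\mathcal V$. For any $a\in\mathbb B$, the point $a^*+\frac{\epsilon}{4\Delta(a)+\epsilon}(a-a^*)$ has gap at most $\epsilon/4$, so it lies in $\mathcal V$. Hence

$$|\langle\theta'-\theta,a-a^*\rangle|\le(4\Delta(a)+\epsilon)/16.$$

Thus (13) holds for $\theta'$ and $\epsilon/2$.

Repeat while $\epsilon>\epsilon_*:=\kappa_mT^{-1/s}$. Then play a maximizer of $\langle\widehat\theta,\cdot\rangle$ for the remaining rounds. Stop whenever the horizon ends.

There are $O(\log T)$ phases, which gives the bound on switches. Our choice of $\lambda$ has $D(\lambda)=D_m$. By (14) and Lemma C.4, a phase incurs regret $\widetilde O(\epsilon d\lambda+\kappa_m^s\epsilon^{1-s})$. The final rounds contribute at most $2T\epsilon_*$, and failures contribute $O(1)$. Since $s\ge1$, the total is

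$$\widetilde O\big(d\lambda+\kappa_m^s\epsilon_*^{1-s}+T\epsilon_*\big)=\widetilde O\big(d\lambda+\kappa_mT^{1-1/s}\big).\qquad\square$$
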